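\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Repair Bandwidth of Optimal Reconstructing Storage Schemes over Torus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal reconstructing distributed storage scheme (ORDSS) lets every user download the data with the fewest possible link transmissions. On a unidirectional ring, Lu, Guang and Fu showed that repairing a node of an ORDSS takes $M$ transmissions, where $M$ is the size of the data. We study how far this cost falls on tori. Suppose that each node stores $\alpha$ symbols and that $M$ is the storage capacity of a ball of radius $r\ge1$. For any translation-invariant link pattern in which this ball is convex, we prove that the cut-set bound is attained by exact repair, over a suitable field and for all side lengths divisible by a certain integer. For the bidirectional torus of dimension $D\ge2$ and any side $n\ge4r+3$, we prove the lower bound $\alpha(1+\frac{2Dr}{2D-1})$, even for nonlinear schemes and functional repair. Over fields of size at least $n^D$, it is attained if and only if $2D-1$ divides $\alpha$. For $D=2$ and large $r$, every MDS scheme exceeds it by a constant factor.
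\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egenerating} codes \cite{Dimakis} minimize the traffic needed to replace a storage node when all nodes are directly connected. In a multi-hop network, a symbol is paid for on every link that it crosses. Gerami \textit{et al.} \cite{GXSSL} bounded this cost by a cut-set linear program. For MDS codes, Gerami and Xiao \cite{GX} met the bound with exact repair on paths and on the $2\times3$ grid, and gave suboptimal codes for larger grids. Patra and Barg \cite{PB} found the cost of repairing a minimum storage regenerating (MSR) code along a given tree. Other works on storage in graphs optimize the rate for a prescribed recovery region \cite{BEGWY}, or the latency of retrieval \cite{PC}.

Lu, Guang and Fu \cite{LGF} replaced the MDS requirement by one suited to the network: every user must recover the data with minimum total traffic. They called such a scheme an ORDSS, and proved that on a unidirectional ring its repair bandwidth is exactly the data size $M$. Their requirement is weaker than the MDS property and allows a smaller field, but on that ring it saves no bandwidth.

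We consider ORDSSes on tori. Let $\alpha$ be the node size, and suppose for now that the data exactly fills a ball of radius $r\ge1$. Our first result is that, whenever this ball is convex, the cut-set condition is the only obstruction to repair. Every schedule of transmissions that satisfies it is realized, symbol for symbol, by exact repair in a linear ORDSS, provided that the field and the side of the torus are suitably chosen (Theorems~\ref{thm-cut} and~\ref{thm-np}). Our second result evaluates the optimum on the bidirectional torus of dimension $D\ge2$ and any side $n\ge4r+3$. When $2D-1$ divides $\alpha$ and the field has at least $n^D$ elements, the minimum repair bandwidth is
\begin{equation}\label{eq-star}
\gamma^*=\alpha\Big(1+\frac{2Dr}{2D-1}\Big),
\end{equation}
and for other $\alpha$ it is strictly larger (Theorems~\ref{thm-torus} and~\ref{thm-line}). For fixed $D$, this has order $\alpha(M/\alpha)^{1/D}$. Unlike on the ring, giving up the MDS property now saves bandwidth: for $D=2$ and large $r$, no MDS code, and hence no MSR code, reaches $\gamma^*$ with any routing (Theorem~\ref{thm-mds}).

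Several known ideas enter the proofs. We use generic linear network codes as in \cite{KM}. Lemma~\ref{lem-newton} is a matrix analogue of Ostrowski's theorem on the Newton polytope of a product, in the spirit of the predictable degree property \cite{Forney,Lomadze}. The passage from a lattice to a torus follows the argument for density of periodic points in algebraic shifts \cite{KS}. Repair along lines appears in \cite{RV}, and adding symbols of different codes is the idea of piggybacking \cite{RSR}.

Section~\ref{sec-ex} works out a small case. Section~\ref{sec-model} gives the model and the lower bounds, Section~\ref{sec-cons} gives two constructions, and Section~\ref{sec-conc} lists what remains open.

\section{A Motivating Example}\label{sec-ex}

Take the $7\times7$ bidirectional torus, with nodes $(x,y)\in\F_7^2$, and let $\alpha=3$, $M=15$. A user attached to a node needs $15$ symbols from it, and that node must first receive at least $12$. The total $27$ is reached when the node and its four neighbors, which form a \emph{cross}, determine the data.

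One such scheme stores the values of three polynomials from the span of $1,x,x^2,y,y^2$. Their third differences in $x$ vanish, so each lost value is recovered along its row with $3$ transmissions. The repair bandwidth is $9$.

There is a better scheme. Let the data be the coefficients of
\begin{align*}
f_1&\in\langle 1,x,x^2,y,xy,y^2,xy^2\rangle,\\
f_2&\in\langle 1,x,x^2,y,xy,x^2y,y^2,y^3\rangle,
\end{align*}
and put
\begin{align*}
Y_1^+&=f_1(x+1,y),\\
Y_1^-&=3f_1(x-1,y)-f_1(x-2,y),\\
Y_2^\pm&=4f_2(x,y\pm1)-f_2(x,y\pm2).
\end{align*}
Node $(x,y)$ stores its values of $f_1$, $f_2$ and $Y_2^+-Y_1^+$. The four symbols $Y_i^\pm$ can be brought to it with $1+2+2+2=7$ transmissions. They repair the node, since $3f_1=Y_1^++Y_1^-$ and $6f_2=Y_2^++Y_2^-$.

Every cross still determines the data. Both spaces are translation invariant, so suppose that all symbols in the cross at the origin vanish. Then $f_1(x,0)$, $f_2(x,0)$ and hence $Y_2^+(x,0)$ are polynomials of degree at most two with three zeros, so they vanish identically. This leaves $f_2=cy^2+d(y^3+2y)$, and $f_2(0,\pm1)=0$ gives $f_2=0$. Now $f_1$ vanishes on the row $y=0$ and at $(0,\pm1)$, $(1,\pm1)$, so $f_1=0$.

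We shall see that no ORDSS with these parameters repairs any node with fewer than $7$ transmissions.

\section{Basic Model and Lower Bounds}\label{sec-model}

\subsection{Basic Model}

Let $E\subset\Z^D\setminus\{0\}$ be a finite set generating the group $\Z^D$. The \emph{lattice} has a link $v+g\to v$ for all $v\in\Z^D$ and $g\in E$. The storage network is the \emph{torus} obtained by reducing all coordinates modulo $n$. The unidirectional ring has $D=1$ and $E=\{1\}$. The \emph{bidirectional torus} has $E=\{\pm e_1,\dots,\pm e_D\}$, where the $e_i$ are the unit vectors.

Let $B_t$ be the set of sums of at most $t$ elements of $E$, and let $b_t=|B_t|$. Thus $v+B_t$ consists of the nodes that reach $v$ within $t$ hops. Define $r$ by
\[
\alpha b_r\le M<\alpha b_{r+1}.
\]
A \emph{ball} is a translate of $B_r$, unless another radius is named. It is \emph{convex} if it contains all integer points of its convex hull. Throughout, we assume that $r\ge1$ and that reduction modulo $n$ is injective on the difference set $B_{r+1}-B_r$. On the bidirectional torus this means $n\ge4r+3$.

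The data $X$ is uniform on $\F_q^M$, and node $v$ stores a function $W_v\in\F_q^\alpha$ of $X$. We write $W_A=(W_v)_{v\in A}$ and take entropies to base $q$. A reconstructing or repair process is a fixed finite sequence of transmissions. Each carries one symbol over one link, computed from what the sender stores and has already received. The \emph{bandwidth} is the number of transmissions. Each node has a user, and reconstructing bandwidth includes the symbols passed from the node to its user.

The functions involved need not be linear. In a linear scheme, each stored symbol is the product of $X$ with a \emph{node vector}.

\subsection{Bounds on Reconstructing and Repair Bandwidths}

The reconstructing bound of \cite{LGF} extends directly.

\begin{lemma}\label{lem-ordss}
Each user needs bandwidth at least $M+\sum_{t=0}^r(M-\alpha b_t)$. If all users attain this value, then for every $v$,

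(i) $H(W_{v+B_r})=\alpha b_r$;

(ii) $H(W_{v+B_{r+1}})=M$.

\noindent For linear schemes, (i) and (ii) are also sufficient.
\end{lemma}

\begin{IEEEproof}
The user at $v$ receives at least $M$ symbols. Moreover, $X$ is a function of $W_{v+B_t}$ and the symbols entering $v+B_t$, so at least $M-H(W_{v+B_t})\ge M-\alpha b_t$ symbols enter this set. Different $t$ involve disjoint sets of links, which gives the bound. Equality for $t=r$ gives (i). It also leaves no transmission entering $v+B_{r+1}$, which gives (ii).

Conversely, extend the node vectors of $v+B_r$ to a basis within $v+B_{r+1}$, and send these $M$ symbols to the user along shortest paths.
\end{IEEEproof}

A scheme attaining this bound for all users is an ORDSS. When a node fails, an initially empty node takes over its links. The repair is \emph{exact} if the old content is restored, and \emph{functional} if the resulting scheme is only required to be an ORDSS.

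\begin{defn}
A \emph{schedule} is a sequence $(u_t\to w_t)_{t=1}^\gamma$ of links of the lattice. A \emph{walk} from $u_{t_1}$ is a sequence of indices $t_1<\dots<t_k$ with $w_{t_j}=u_{t_{j+1}}$ for $j<k$. It is a \emph{route} if $w_{t_k}=0$. The schedule is \emph{admissible} if, for every ball $K\ni0$, there are $\alpha$ routes from outside $K$, no two sharing an index. Let $\Gamma$ be the least length of an admissible schedule.
\end{defn}

A \emph{cut} is a subset of a ball that contains $0$. For a weighting $z$ of the links, let $z(A)$ be the total weight of the links entering $A$. If $z$ counts the transmissions of an admissible schedule, then
\begin{equation}\label{eq-cut}
z(A)\ge\alpha\quad\text{for every cut }A.
\end{equation}
Let $\lambda$ be the least total weight of a real $z\ge0$ with $z(A)\ge1$ for all cuts. This is a finite linear program, analogous to that of \cite{GXSSL}.

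\begin{thm}\label{thm-cut}
In any ORDSS, every exact or functional repair has bandwidth at least $\Gamma$. Moreover, $\lambda\alpha\le\Gamma\le\lambda\alpha+c$, where $c$ depends only on $E$ and $r$.
\end{thm}

\begin{IEEEproof}
We may assume that node $0$ fails. Keep the transmissions whose receiver lies in $B_r-B_r$, the union of the balls containing $0$. Their senders lie in $B_{r+1}-B_r$, so they form a schedule on the lattice. We show that it is admissible.

Otherwise, by Menger's theorem, there are a ball $K\ni0$ and a set $C$ of fewer than $\alpha$ indices that meets every route from outside $K$. Call an index \emph{exposed} if it ends a walk that starts outside $K$ and avoids $C$. If $t\notin C$ is unexposed, then $u_t\in K$ and all earlier transmissions to $u_t$ are unexposed. By induction, every unexposed symbol is a function of $W_{K\setminus\{0\}}$ and the symbols indexed by $C$. All transmissions to $0$ are unexposed, so the new content $W_0'$ satisfies
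\[
H(W_0'\mid W_{K\setminus\{0\}})\le|C|<\alpha.
\]
This contradicts Lemma~\ref{lem-ordss}(i) for the repaired scheme.

By \eqref{eq-cut}, $\Gamma\ge\lambda\alpha$. For the upper bound, take a rational optimal $z$ and an integer $m\ge1$ with $mz$ integral. For each ball $K\ni0$, the multigraph $mz$ has $m$ link-disjoint paths from outside $K$ to $0$, each with at most $b_r$ links. List all its links $L+b_r$ times, where $L=\lceil\alpha/m\rceil$. For each path and each $0\le j<L$, take the $i$th link of the path from repetition $i+j$. This gives $mL\ge\alpha$ disjoint routes. The schedule has length $(L+b_r)m\lambda\le\lambda\alpha+(b_r+1)m\lambda$.
\end{IEEEproof}

For example, the unidirectional torus $E=\{e_1,\dots,e_D\}$ has $\Gamma=(r+1)\alpha$. Indeed, a route from outside $B_r$ has at least $r+1$ links, and no ball contains both $0$ and $(r+1)e_1$. For $D=1$ and $M=\alpha b_r$, this is the value $M$ of \cite{LGF}. The bidirectional torus needs a finer family of cuts.

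\begin{thm}\label{thm-torus}
In any ORDSS over the bidirectional torus with $D\ge2$, every exact or functional repair has bandwidth at least $\gamma^*$, as defined in \eqref{eq-star}. If some repair attains $\gamma^*$, then $2D-1$ divides $\alpha$.
\end{thm}

We first describe the cuts. Let $|x|$ be the $\ell_1$ norm. For $g\in E$, write $x_g$ for the inner product of $x$ and $g$, and put $\phi_g(x)=|x|-\max(x_g,0)$. For $1\le s\le r$, let
\begin{align*}
A_{g,s}={}&\{x:|x|\le r,\ \phi_g(x)\le r-s\}\\
&\cup\{x:r<|x|\le r+s,\ x_g\ge s\}.
\end{align*}
This set contains $0$ and lies in $sg+B_r$. Indeed, $|x-sg|=|x|-s$ if $x_g\ge s$, and $|x-sg|\le\phi_g(x)+s$ otherwise. So it is a cut.

Give weight $1$ to each of the $2Dr$ cuts $A_{g,s}$ and weight $2D-1$ to the cut $B_r$. The \emph{load} of a link is the total weight of these cuts that it enters. A link $u\to w$ is \emph{inward} if $|u|=|w|+1$, and \emph{outward} otherwise.

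\begin{lemma}\label{lem-load}
An inward link $u\to w$ with $|w|\le r$ has load at most $2D-1$. Every other link has load at most $D$.
\end{lemma}

\begin{IEEEproof}
We use two facts. First, let $x'=x+h$ with $h\in E$ and $|x'|=|x|+1$. Then $\phi_h(x')=\phi_h(x)$, while $\phi_g(x')=\phi_g(x)+1$ for $g\ne h$. Also $x'_g\ge x_g$ whenever $x_g>0$. Second, for $|x|\ge r$,
\begin{equation}\label{eq-out}
x\in A_{g,s}\iff x_g\ge s\text{ and }|x|\le r+s.
\end{equation}

Consider an inward link, with $u=w+h$. If $|w|<r$, it enters $A_{g,s}$ only when $g\ne h$ and $s=r-\phi_g(w)$, so its load is at most $2D-1$. If $|w|=r$, it enters $B_r$ but, by \eqref{eq-out}, no $A_{g,s}$. If $|w|>r$, it enters $A_{g,s}$ only when $s=|w|-r$ and $w_g>0$, which allows at most $D$ choices of $g$.

Now consider an outward link, with $w=u+h$. It does not enter $B_r$. If $|w|\le r$, then $\phi_g(u)\le\phi_g(w)$ for all $g$, so its load is zero. If $|w|>r$, then by \eqref{eq-out} it enters $A_{g,s}$ only when $u_g<s\le w_g$. This forces $g=h$ and $s=w_h$.
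\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-torus}]
Let $z$ count the transmissions of an admissible schedule of length $\Gamma$. Adding the inequalities \eqref{eq-cut} with the above weights gives
\[
(2D-1)\Gamma\ge(2Dr+2D-1)\alpha.
\]
Thus $\Gamma\ge\gamma^*$, and Theorem~\ref{thm-cut} gives the bound.

If a repair attains it, then $\Gamma=\gamma^*$. Hence $z(A_{g,s})=\alpha$ for all $g,s$. Since $D<2D-1$, the schedule uses only inward links $u\to w$ with $|w|\le r$. Let $\beta_h$ count its transmissions on $h\to0$. For $h\ne g$ this link enters $A_{g,r}$, so $\sum_{h\ne g}\beta_h\le\alpha$.

On the other hand,
\[
\{0\}\cup\{x:x_g\ge1,\ |x|\le r+1\}
\]
is a cut, as it lies in $g+B_r$. The only used links that can enter it are $h\to0$ with $h\ne g$. Therefore $\sum_{h\ne g}\beta_h=\alpha$ for every $g$. So the integers $\beta_h$ are all equal, and $\alpha=(2D-1)\beta_h$.
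\end{IEEEproof}

\begin{thm}\label{thm-mds}
On the bidirectional torus with $D=2$, let $k=b_r$ and $M=\alpha k$. If any $k$ nodes determine $X$ after a repair, then that repair has bandwidth at least $\alpha\lfloor\sqrt k\rfloor$.
\end{thm}

\begin{IEEEproof}
Let node $0$ fail, and put $m=\lfloor\sqrt k\rfloor$. Since $k=2r^2+2r+1$, we have $m\le2r$. For $0\le a<m$, the rectangle $|x_1|\le a$, $|x_2|\le m-1-a$ has at most $m^2\le k$ nodes. Their contents after the repair are jointly uniform, so at least $\alpha$ symbols enter the rectangle. No link enters two of these $m$ rectangles.
\end{IEEEproof}

As $r\to\infty$, the ratio of this bound to $\gamma^*$ tends to $3\sqrt2/4>1$.

\section{Constructions of ORDSSes}\label{sec-cons}

Both constructions first produce node vectors in a space that is too large. The following lemma reduces its dimension.

\begin{lemma}\label{lem-proj}
Let $q\ge n^D$, and assign $\alpha$ vectors of a finite-dimensional $\F_q$-space $V$ to each node. Suppose that the vectors in each ball are independent, and that those in each ball of radius $r+1$ have rank at least $M$. Then their images under some linear map $V\to\F_q^M$ are the node vectors of an ORDSS. Every linear repair process remains valid.
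\end{lemma}

\begin{IEEEproof}
For each $v$, extend the vectors of $v+B_r$ to $M$ independent vectors within $v+B_{r+1}$, and let $S_v$ be their span. If $\dim V>M$, these at most $q$ proper subspaces do not cover $V$. Taking the quotient by a vector outside them is injective on every $S_v$. Repeat until $\dim V=M$, and apply Lemma~\ref{lem-ordss}. Linear maps preserve the relations used in repair.
\end{IEEEproof}

\subsection{The Newton Polytope Construction}

\begin{thm}\label{thm-np}
Suppose that $B_r$ is convex and $M=\alpha b_r$. For every admissible schedule there is an integer $n_0$ with the following property. For each positive multiple $n$ of $n_0$, there is a linear ORDSS over some finite field in which every node $v$ is repaired exactly by the translate of the schedule by $v$. In particular, the bound $\Gamma$ is attained.
\end{thm}

Fix the schedule and a sufficiently large field $\F_q$. We choose first how symbols are combined in transit, and then what each sender contributes.

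In transmission $t$, the sender contributes a linear function $\xi_t$ of its content, with $\xi_t=0$ if $u_t=0$. It sends
\[
s_t=\xi_t+\sum_{t'<t:\ w_{t'}=u_t}c_{t't}\,s_{t'}.
\]
Node $0$ forms $\sum_{w_t=0}s_td_t$, where the $d_t\in\F_q^\alpha$ are column vectors. This equals $\sum_{u_t\ne0}\xi_tp_t$, where the entries of the vectors $p_t$ are polynomials in the coefficients $c$ and $d$.

Given a ball $K\ni0$, take $\alpha$ disjoint routes from outside $K$. Set $c_{t't}=1$ for consecutive indices of a route, let $d_t$ be the $i$th unit vector at the end of the $i$th route, and set all other coefficients to zero. Then the $p_t$ at the starts of the routes form an identity matrix. Their determinant is thus a nonzero polynomial. For large $q$, one choice of $c,d$ makes these determinants nonzero for all the finitely many balls $K\ni0$.

Let $T$ consist of $0$ and all senders. Put $Q_0=I_\alpha$, and for $h\in T\setminus\{0\}$ let $Q_h$ have the columns $p_t$ with $u_t=h$. Then, for every ball $K$ and every row vector $y\ne0$,
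\begin{equation}\label{eq-escape}
yQ_h\ne0\quad\text{for some }h\in T\setminus K.
\end{equation}
For $0\notin K$, this holds with $h=0$.

For a total order $\prec$ on $T$ and $h\in T$, define
\[
Z_{\prec,h}=\{yQ_h:\ yQ_{h'}=0\text{ for all }h'\succ h\}.
\]
These spaces are isomorphic to successive quotients in a chain of subspaces of $\F_q^\alpha$. Hence $Z_\prec=\bigoplus_hZ_{\prec,h}$ has dimension at most $\alpha$. Choose matrices $P_h$, with $\alpha$ columns and one row for each column of $Q_h$, so that $P_0$ is invertible and
\begin{equation}\label{eq-inj}
(\zeta_h)_h\mapsto\sum_h\zeta_hP_h\ \text{ is injective on every }Z_\prec.
\end{equation}
Each of these finitely many conditions can be met separately, and is then ensured by the nonvanishing of a minor. For large $q$ they can therefore be met together.

The code is defined by the equations
\begin{equation}\label{eq-check}
\sum_{h\in T}Q_hP_hW_{v+h}=0\quad\text{for all }v.
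\end{equation}
To repair $v$, each sender $v+h$ with $h\ne0$ uses the entries of $P_hW_{v+h}$ as its $\xi_t$. The new node obtains $-P_0W_v$, and hence $W_v$.

The difficulty is that many equations \eqref{eq-check} might combine into a relation inside a ball. The next lemma excludes this.

\begin{lemma}\label{lem-newton}
Let $B_r$ be convex, and let $(y_v)_{v\in\Z^D}$ be a nonzero, finitely supported family of row vectors. Then
\[
\sum_{h\in T}y_{w-h}Q_hP_h\ne0\quad\text{for some }w\notin B_r.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Omega=\{v+h:y_vQ_h\ne0\}$, a finite set. Applying \eqref{eq-escape} to some $y_v\ne0$ and the ball $B_r-v$ shows that $\Omega\not\subseteq B_r$. By convexity, some vertex $w$ of the convex hull of $\Omega$ lies outside $B_r$.

Choose a real linear functional $\ell$ that is injective on $T$ and whose maximum over $\Omega$ is at $w$. Order $T$ by $\ell$. For $h'\succ h$ we have $\ell(w-h+h')>\ell(w)$, so $y_{w-h}Q_{h'}=0$. Thus $(y_{w-h}Q_h)_h$ belongs to $Z_\prec$. It is nonzero because $w\in\Omega$, and \eqref{eq-inj} completes the proof.
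\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-np}]
Let $R=\F_q[x_1^{\pm1},\dots,x_D^{\pm1}]$, and let $\epsilon_1,\dots,\epsilon_\alpha$ be the standard basis of $R^\alpha$. Let $N$ be the quotient of $R^\alpha$ by the submodule generated by the rows of $\sum_hQ_hP_hx^h$. Assign the elements $x^v\epsilon_j\in N$ to node $v$. They satisfy \eqref{eq-check}. By Lemma~\ref{lem-newton}, those with $v\in B_r$ are independent over $\F_q$. Let $S$ be their $\F_q$-span, which is finite.

We use two standard facts. For an ideal $\mathfrak m$ of a Noetherian ring and a finitely generated module $N$, every element of $\bigcap_k\mathfrak m^kN$ is annihilated by some element of $1+\mathfrak m$ \cite[Thm.~10.17]{AM}. Also, a field that is finitely generated as an $\F_q$-algebra is finite \cite[Cor.~5.24]{AM}.

For $0\ne\nu\in S$, choose a maximal ideal $\mathfrak m$ containing the annihilator of $\nu$. By the first fact, $\nu\notin\mathfrak m^kN$ for some $k$. By the second, $R/\mathfrak m$ is finite, and hence so is $R/\mathfrak m^k$. The units $x_i$ have finite orders in this ring. Let $n_0$ be a common multiple of these orders over all $i$ and $\nu$. Take it larger than all coordinate differences among the points of $B_{r+1}-B_r$ and the nodes of the schedule.

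For $n_0\mid n$, put $V=N/\sum_i(x_i^n-1)N$. Each $x_i^n-1$ lies in each of the ideals $\mathfrak m^k$, so $S$ injects into $V$. In $V$, the vectors $x^v\epsilon_j$ depend only on $v$ modulo $n$, and they span $V$. Multiplication by $x^v$ is an automorphism of $V$, so the vectors in every ball of the torus are independent. Extend scalars to a finite field with at least $n^D$ elements, and apply Lemma~\ref{lem-proj}.
\end{IEEEproof}

Balls are convex for the unidirectional and bidirectional tori, for the triangular lattice, and for $E=\{-1,0,1\}^D\setminus\{0\}$. The hypothesis cannot be dropped.

\begin{eg}
Take $D=1$, $E=\{1,3\}$, $\alpha=1$ and $M=3$. The balls containing $0$ are $\{0,1,3\}$, $\{-1,0,2\}$ and $\{-3,-2,0\}$. Each omits $1$ or $2$, so the schedule $(2\to1,\ 1\to0)$ is admissible. If it repaired every node exactly, each $W_v$ would be a function of $W_{v+1}$ and $W_{v+2}$. Two nodes would then determine all others, contradicting $M=3$.
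\end{eg}

\subsection{The Line Construction}

On the bidirectional torus, a direct construction removes the divisibility condition on $n$ and also handles other values of $M$. Put $\Delta=4D(D-1)(r+1)+D+1$.

\begin{thm}\label{thm-line}
Consider the bidirectional torus with $D\ge2$, $n\ge4r+3$, $q\ge n^D$ and $\alpha=(2D-1)m$ for an integer $m$. If $M=\alpha b_r$, or if $M\le\alpha b_{r+1}-m\Delta$, there is a linear ORDSS in which every node is repaired exactly with bandwidth $\gamma^*$. For every other $M$, bandwidth $\gamma^*+2Dm$ is achievable.
\end{thm}

We describe the case $m=1$. Put $a_1^+=r$, and let all other $a_i^\pm$, $1\le i\le D$, equal $r+1$. Each node $v$ has $2D$ \emph{arms} $\{v\pm te_i:1\le t\le a_i^\pm\}$, with \emph{tips} $v\pm a_i^\pm e_i$. Any two tips are at lattice distance at least $2r+1$.

Fix distinct $\theta_t\in\F_q$ for $t\in\Z_n$. Give each line $L$ of the torus parallel to $e_i$ its own polynomial $f_L$ of degree less than $k_i=a_i^++a_i^-$. For $v\in L$, let $F_i(v)=f_L(\theta_{v_i})$. We view these values as linear forms in the coefficients of all the polynomials.

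Any $k_i$ values of $f_L$ are independent, and any $k_i+1$ satisfy a relation in which no coefficient is zero. Hence
\begin{equation}\label{eq-line}
F_i(v)=Y_i^+(v)+Y_i^-(v),
\end{equation}
where $Y_i^\pm(v)$ is a combination, with nonzero coefficients, of the values of $F_i$ on the corresponding arm. Node $v$ stores the $2D-1$ forms
\[
F_i(v)\ \ (1\le i\le D),\qquad Y_i^+(v)-Y_1^+(v)\ \ (2\le i\le D).
\]
To repair $v$, each arm accumulates its $Y_i^\pm(v)$ from the tip inward, with one transmission per link. By \eqref{eq-line}, this restores all stored forms. The bandwidth is $2D(r+1)-1=\gamma^*$.

\begin{lemma}\label{lem-line}
This construction is defined for all $n\ge2r+3$. The forms stored in a ball are independent. The linear relations among the forms stored in a ball of radius $r+1$ form a space of dimension at most $\Delta$.
\end{lemma}

\begin{IEEEproof}
The construction needs only $k_i+1\le n$. Let $K$ be a ball of radius $r$ or $r+1$. We regard $K$ and the tips of its nodes as subsets of $\Z^D$. Distinct lattice lines meeting $K$ remain distinct on the torus. A relation among the stored forms can be written as
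\[
\sum_{v\in K}\sum_{i=1}^D\big(\mu_i(v)F_i(v)+\sigma_i(v)Y_i^+(v)\big)=0,
\]
with $\sum_i\sigma_i(v)=0$ for each $v$. The polynomials are independent, so the terms belonging to each line sum to zero.

Fix a line parallel to $e_i$, and number its points so that it meets $K$ in $I=\{1,\dots,l\}$. If $v\in I$ has a tip in $I$, then $Y_i^+(v)$ lies in the span of $F_i(1),\dots,F_i(l)$, directly or by \eqref{eq-line}. Every other $v\in I$ satisfies
\[
l<v+a_i^+\le a_i^-+a_i^+=k_i.
\]
Suppose that such a $v$ has $\sigma_i(v)\ne0$, and take the largest one. All terms on this line are combinations of the independent forms $F_i(1),\dots,F_i(k_i)$, and $F_i(v+a_i^+)$ occurs in exactly one nonzero term. This is impossible. So $\sigma_i(v)=0$ unless $v$ has a tip in $K$ along axis $i$.

Let $d(v)$ be the number of such axes, and write $t_+=\max(t,0)$. Then $\sigma$ lies in a space of dimension $\sum_v(d(v)-1)_+$. The relations with $\sigma=0$ form a space of dimension $\sum(l-k_i)_+$, summed over the lines meeting $K$. For radius $r$, both sums vanish, because $K$ has diameter $2r$ and $l\le2r+1\le k_i$.

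For radius $r+1$, only the lines through the center $c$ have $l>2r+1$, and the second sum is $D+1$. The first is at most the number of ways to choose a node and two of its tips $p,p'\in K$ on different axes. There are $2D(D-1)$ pairs of arms, so it suffices to show that each pair allows at most $2r+2$ nodes.

The sum $|p-c|+|p'-c|$ is at most $2r+2$. It is at least $|p-p'|\ge2r+1$ and has the same parity as $|p-p'|$, so the two are equal. Thus $c$ lies in the rectangle with opposite corners $p,p'$. If both sides have length $r+1$, then $|p-c|=r+1$, which leaves $r+2$ positions for $c-v$. Otherwise the sides have lengths $r$ and $r+1$, and $|p-c|\in\{r,r+1\}$ leaves $2r+2$ positions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-line}]
Take $m$ independent copies of the construction. In the first two cases, Lemma~\ref{lem-line} verifies the hypotheses of Lemma~\ref{lem-proj}. Otherwise use the construction with $r+1$ in place of $r$, which is possible since $n\ge4r+3\ge2r+5$. The forms in each ball of radius $r+1$ are then independent, so Lemma~\ref{lem-proj} applies again. Each arm is one link longer, which adds $2Dm$ transmissions.
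\end{IEEEproof}

For fixed $D$, the difference $b_{r+1}-b_r$ has order $r^{D-1}$, whereas $\Delta=O(r)$. So when $D\ge3$, Theorems~\ref{thm-torus} and~\ref{thm-line} agree for all but an $O(r^{2-D})$ fraction of the data sizes with a given $r$.

\begin{eg}
Let $D=2$, $\alpha=3$, $r=50$ and $M=\alpha b_r=15303$. The line construction repairs every node with $203$ transmissions, which is optimal. Any MDS scheme needs at least $213$, by Theorem~\ref{thm-mds}. Three separately repaired ORDSSes with $\alpha=1$ need at least $303$. Indeed, $\Gamma\ge2r+1$ for $\alpha=1$, because the routes of a schedule form a connected graph, and a connected graph with at most $2r$ edges lies in a ball.
\end{eg}

The two constructions have different strengths. The Newton polytope construction covers every $\alpha$ and every link pattern with a convex ball. Since it realizes every admissible schedule, it also gives the optimum when different link directions have different prices. However, we have no useful bound on $n_0$. The line construction is specific to the bidirectional torus, but it works for every $n\ge4r+3$, with the smallest node size that Theorem~\ref{thm-torus} permits.

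\section{Conclusion}\label{sec-conc}

When the data fills a convex ball, exact repair of an ORDSS attains the cut-set bound on tori of suitable side and over suitable fields. On the bidirectional torus, with node size divisible by $2D-1$, the optimum is \eqref{eq-star}. We have not found a closed form for $\Gamma$ at the other node sizes. It also remains open whether Theorem~\ref{thm-np} holds for all sufficiently large $n$.

\end{document}
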